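\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}[theorem]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\MER}{\mathrm{MER}_\ell}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\dent}{\mathsf{h}}

\title{Tightness of the Rate-Distortion Bounds on\\ Minimum Excess Risk for Every Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Minimum Excess Risk (MER) of a Bayesian learning problem is the expected loss that an optimal learner pays for seeing $n$ samples $Z^n$ instead of the parameter $W$. \citet{hafez2021} placed it between two rate-distortion functions, $D^L(I_n)\le \MER^n\le D^U_n(I_n)$, where $I_n=I(W;Z^n)$. They showed that the lower one has the right order as $n\to\infty$ in certain smooth finite-dimensional models. We prove that both bounds are tight for every prior and every $n$, up to a constant factor and a doubling of the sample. For logarithmic loss and any model with $I_1<\infty$, we show that $D^U_{2n}(I_{2n})\le 8D^L(I_n)$, and we compare the two functions at all other rates as well. The result extends to every loss whose excess risk is comparable to that of logarithmic loss. Over a convex family of distributions on finitely many labels, this comparability is also necessary. The main tool is an inequality showing that one draw from the posterior retains most of the predictive value of the training set. As applications, we obtain matching finite-sample bounds on MER without convexity, differentiability or finite dimension, and a lower bound for singular models such as neural networks.
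\end{abstract}

\section{Introduction}
\label{sec:intro}

The excess risk of a learner measures how much it loses by not knowing the distribution of the data. In Bayesian learning, this distribution is indexed by a random parameter $W$. The learner sees a training set $Z^n$ and must predict the label of a fresh sample $Z=(X,Y)$. \citet{xu2022} named the smallest expected excess risk in this setting the Minimum Excess Risk, $\MER^n$, and bounded it from above by information measures.

\citet{hafez2021} studied MER through rate-distortion theory. Let $D^L(R)$ be the least excess risk of a hypothesis that carries $R$ nats about $W$. Let $D_n^U(R)$ be the least excess risk of a hypothesis that is computed from $Z^n$ and carries $R$ nats about $Z^n$. With $I_n=I(W;Z^n)$, they proved
\begin{equation}
\label{eq:sandwich}
D^L(I_n)\le \MER^n\le D^U_n(I_n).
\end{equation}
Their Theorem~10 and its corollary show that the left side is $\Omega(p/n)$ as $n\to\infty$, which is the correct order for quadratic loss with bounded labels. That result needs a compact parameter set in $\R^p$, a continuous prior, a smooth and identifiable model with nonsingular Fisher information, and a convex hypothesis class. More general problems, nonparametric ones in particular, were left open.

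In this work, we show that the tightness of \eqref{eq:sandwich} depends on none of these conditions. For logarithmic loss, for every model and prior with $I_1<\infty$, and for every $n\ge1$,
\begin{equation}
\label{eq:headline}
\MER^{2n}\le D^U_{2n}(I_{2n})\le 8\,D^L(I_n)\le 8\,\MER^n .
\end{equation}
The same holds, with a different constant, whenever the excess risk is comparable to that of logarithmic loss (Theorem~\ref{thm:main}). This covers, for instance, quadratic loss with Gaussian noise and any prior on uniformly bounded regression functions. We also prove a converse. Over a convex family of distributions on finitely many labels, the best constant in \eqref{eq:headline} equals, up to an absolute factor, a condition number of the loss relative to logarithmic loss (Theorem~\ref{thm:necessity}). Finally, we eliminate $I_n$ and obtain finite-sample upper and lower bounds on MER in terms of $D^L$ alone (Theorem~\ref{thm:rate}).

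\subsection{An Informal View of the Argument}

Consider logarithmic loss, for which $\MER^n=I_{n+1}-I_n$. Suppose that some description of $W$ used only $I_n$ nats and had a very small distortion $\delta$. Given that description, each sample would reveal at most $\delta$ further nats, so $I_{2n}\le I_n+2n\delta$. The increments of $I_k$ between $n$ and $2n$ would then average at most $2\delta$. Hence a good description of rate $I_n$ forces the learner to do well after $2n$ samples.

For the upper bound, the learner must forget everything about the training set except $I_n$ nats. One draw $W'$ from the posterior has exactly this rate. Predicting as if $W'$ were the true parameter can incur infinite loss, so we use the Bayes prediction given $W'$ instead. The useful fact is that the training samples are independent given $W'$, just as they are given $W$. What they add to $W'$ is therefore at most a sum of $n$ leave-one-out terms. Each term is at most the amount by which the $n$th sample lowers MER.

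\subsection{Outline of the Paper}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:notation} fixes the setting. Section~\ref{sec:inequalities} states the two inequalities sketched above. Section~\ref{sec:rd} contains the main theorem and its converse. Section~\ref{sec:applications} derives explicit rates, and Section~\ref{sec:conclusion} lists open questions. Proofs are in the appendices.

\section{Related Work}
\label{sec:related}

Rate-distortion lower bounds for Bayesian learning appear in \citet{nokleby2016} and \citet{hafez2021}. \citet{nokleby2021} apply them to realizable classifiers, and obtain rates that are tight up to logarithms under conditions on the parameterization and the VC dimension. These works establish tightness by estimating the rate-distortion function and $I_n$ separately. Our main theorem estimates neither. Bayes risk lower bounds that partition the prior or condition on side information were developed by \citet{chen2016} and \citet{xu2017}. We use that device in Theorem~\ref{thm:singular}.

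The closest general result is due to \citet{jeon2022}. For logarithmic loss and an arbitrary prior, they determine the \emph{cumulative} excess risk $I_n$ from the rate-distortion function within a constant factor. Earlier bounds on $I_n$ use metric entropy or prior mass \citep{haussler1997,yang1999}. Knowing $I_n$ within a constant factor does not in general determine its increments. For example, the resulting bound $\MER^n\le I_n/n$ is too large by a factor of order $\log n$ in regular parametric models. Our bounds concern the increments themselves. For additive Gaussian and Cauchy channels, \citet{zadik2026} and \citet{liu2026} compare areas under Bayes risk curves with integrals of rate-distortion functions. The integration in Theorem~\ref{thm:rate} is in the same spirit.

The function $D_n^U$ is related to the predictive information bottleneck \citep{alemi2019}. \citet{hafez2021} bound it by posterior sampling, which for bounded losses gives a bound of order $\sqrt{I_{n+1}-I_n}$. For quadratic loss it is classical that a posterior draw has twice the Bayes excess risk. We know of no earlier analogue for logarithmic loss in an arbitrary model. Our proof of one uses the comparison of mutual information with erasure information \citep{verdu2008,raginsky2016}. One half of our condition on the loss is closely related to mixability, which \citet{vanerven2012} characterize by curvature relative to logarithmic loss.

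\section{Notation and Preliminaries}
\label{sec:notation}

All spaces are standard Borel and all logarithms are natural. As in \citet{hafez2021}, superscripts on distributions denote conditioning. We write $H$ for Shannon entropy, $H_2$ for the binary entropy function and $\dent$ for differential entropy.

The parameter $W$ has an arbitrary prior. Given $W$, the samples $Z,Z_1,Z_2,\dots$ are independent with law $P_X\otimes P_Y^{XW}$. A hypothesis $h$ maps inputs to actions. Its distortion $d(w,h)\ge0$ is its excess risk under a loss $\ell$ over the best hypothesis for $w$. For logarithmic loss, actions are distributions and $d(w,h)=\E_X\KL(P_Y^{Xw}\|h(X))$, so no dominating measure is needed. For quadratic loss, $d(w,h)=\|f_w-h\|^2$, where $f_w(x)=\E[Y|X=x,W=w]$ and the norm is that of $L^2(P_X)$.

A \emph{description} is a random variable $V$ such that $V-W-Z$ is a Markov chain. Set
\[
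\cE(V)=\inf_\psi \E\,d\big(W,\psi(V,\cdot)\big),\qquad \cJ(V)=I(W;Z|V).
\]
Then $\MER^n=\cE(Z^n)$, and for logarithmic loss $\cE=\cJ$.

Throughout, we assume $I_1<\infty$. For logarithmic loss, this only says that the excess risk without data is finite. The chain rule gives
\begin{equation}
\label{eq:J}
\cJ(V)=I_1-I(V;Z).
\end{equation}
Hence $m_n:=\cJ(Z^n)=I_{n+1}-I_n$ is nonincreasing, and $I_{j+k}\le I_j+I_k$.

The three rate-distortion functions of \citet{hafez2021} can be written as
\begin{align*}
D^L(R)&=\inf\{\cE(V): I(W;V)\le R\},\\
D_n(R)&=\inf\{\cE(V): V\text{ is computed from }Z^n,\ I(W;V)\le R\},\\
D^U_n(R)&=\inf\{\cE(V): V\text{ is computed from }Z^n,\ I(Z^n;V)\le R\}.
\end{align*}
The computation may use independent randomness, and the learned hypothesis is $\psi(V,\cdot)$. These functions are nonincreasing in $R$, and the last two are nonincreasing in $n$. Data processing gives
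\begin{equation}
\label{eq:order}
D^L(\min\{R,I_n\})\le D_n(R)\le D^U_n(R),\qquad D_n(I_n)=\MER^n,
\end{equation}
which contains \eqref{eq:sandwich}. A subscript ``$\log$'' refers to the same model and prior under logarithmic loss.

\section{MER and Two Information Inequalities}
\label{sec:inequalities}

The first inequality limits the information in a training set. It is known \citep{jeon2022}, and is a form of the covering argument of \citet{yang1999}.

\begin{lemma}
\label{lem:cover}
For all $N\ge1$ and $R\ge0$, we have $I_N\le R+N D^L_{\log}(R)$.
\end{lemma}

The second inequality measures what is lost when the training set is replaced by a single posterior draw.

\begin{lemma}[Posterior Draw Lemma]
\label{lem:draw}
Let $k\ge1$, and let $W'$ be drawn from $P_W^{Z^k}$, independently of $(W,Z)$ given $Z^k$. Then $I(Z^k;W')=I_k$ and
\[
\cJ(W')\le m_k+k\,(m_{k-1}-m_k).
\]
\end{lemma}

The lemma is asymptotically exact in the Gaussian location model. If $W$ and $Y-W$ are independent standard normal variables and $v=1/(k+1)$, then $m_k=\frac12\log(1+v)$ and $\cJ(W')=\frac12\log(1+2v-v^2)$. Both sides of the inequality are then asymptotic to $1/k$.

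\subsection{Passing to Other Losses}

For $a,b>0$, call a learning problem \emph{$(a,b)$-matched} if every description satisfies
\[
\cJ(V)\le a\,\cE(V)\qquad\text{and}\qquad \cE(V)\le b\,\cJ(V).
\]
In a matched problem,
\begin{equation}
\label{eq:transfer}
m_n\le a\,\MER^n,\qquad \MER^n\le b\,m_n,\qquad D^L_{\log}\le aD^L,\qquad D_n^U\le bD^U_{n,\log}.
\end{equation}
In the following cases, the constants do not depend on the prior or on any dimension.

\begin{lemma}
\label{lem:matched}
The following problems are matched for every prior.
\begin{enumerate}
\item[(i)] Logarithmic loss in any model, with $a=b=1$.
\item[(ii)] Quadratic loss with $Y=f_W(X)+\sigma\xi$, where $\xi$ is an independent standard normal variable and every difference $\Delta=f_w-f_{w'}$ satisfies $\E\Delta(X)^4\le B^2\,\E\Delta(X)^2$. Here $a=1/(2\sigma^2)$ and $b=4\sigma^2+B^2/2$.
\item[(iii)] Quadratic loss with $|Y|\le B$ and $\KL(P_Z^w\|P_Z^{w'})\le c\|f_w-f_{w'}\|^2$ for all $w,w'$. Here $a=2c$ and $b=2B^2$.
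\item[(iv)] Zero-one loss, where $Y$ is a binary function of $(X,W)$ flipped independently with probability $\eta\in(0,\frac12)$. Here $a=\log\frac{1-\eta}{\eta}$ and $b=1/(1-2\eta)$.
\end{enumerate}
\end{lemma}

The moment condition in (ii) holds if $|\Delta|\le B$. It also holds for linear regression with centered Gaussian inputs and a bounded parameter set, with $B^2=3\sup\|\Delta\|^2$.

\section{Rate-Distortion Analysis of MER}
\label{sec:rd}

\subsection{The Challenge of Reversing the Bounds}

Two examples show what form a general converse to \eqref{eq:sandwich} must take. Let $k\ge2$, let $q$ be prime, let $W$ be uniform on $\mathbb{F}_q^k$, and use logarithmic loss. In the \emph{linear problem}, $X$ is a uniform nonzero vector and $Y=\langle X,W\rangle$. In the \emph{erasure problem}, $X$ is Bernoulli with mean $1/k$ and $Y=XW$.

\begin{proposition}
\label{prop:examples}
Both problems have $D^L(R)=(k\log q-R)_+/k$. In the erasure problem, $\MER^n=(1-1/k)^n\log q$. In the linear problem,
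\[
(1-1/q)\log q\le\MER^n\le\log q\quad(n<k),\qquad \MER^n\le q^{k-n}\log q\quad(n\ge k).
\]
\end{proposition}

In the linear problem with $k=n+1$, the ratio $\MER^n/D^L(I_n)$ tends to $n+1$ as $q\to\infty$. So a converse with a universal constant must allow additional samples. Moreover, for large $q$ the two problems have arbitrarily different values of MER beyond $k$ samples, although they share $D^L$. So a general characterization must use something besides $D^L$. The next results show that the single number $I_n$ is enough.

\subsection{Lower Bound}

\begin{theorem}
\label{thm:lower}
In an $(a,b)$-matched problem, for all $1\le n<N$,
\[
\MER^{N-1}\le \frac{abN}{N-n}\,D^L(I_n).
\]
For logarithmic loss, the factor $N/(N-n)$ is the best possible for every pair $n<N$.
\end{theorem}

In particular, $\MER^{2n}/(2ab)\le D^L(I_n)\le\MER^n$. \citet{hafez2021} asked whether drawing i.i.d.\ samples is an efficient way to spend $I_n$ nats on describing $W$. In a matched problem it always is, in the sense that $Z^{2n}$ uses at most twice this rate and has at most $2ab$ times the optimal distortion.

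\subsection{Upper Bound}

\begin{theorem}
\label{thm:upper}
In an $(a,b)$-matched problem, for all $1\le n<N$,
\[
D^U_N(I_N)\le \frac{bN}{N-n}\,I(W;Y|Z^n,X)\le\frac{abN}{N-n}\,\MER^n .
\]
\end{theorem}

Compared with Theorem~5 of \citet{hafez2021}, the square root on the conditional mutual information is gone, and the loss need not be bounded. For logarithmic loss, a learner that sees $2n$ samples and keeps only $I_{2n}$ nats about them can have excess risk at most $2\,\MER^n$.

\subsection{Relation between Lower and Upper Bounds}

We can now state the main result.

\begin{theorem}
\label{thm:main}
In an $(a,b)$-matched problem, for all $1\le n<N$,
\begin{equation}
\label{eq:main}
D^U_N(I_N)\le 2ab\Big(\frac{N}{N-n}\Big)^2D^L(I_n).
\end{equation}
In particular, $D^U_{2n}(I_{2n})\le 8ab\,D^L(I_n)$. Moreover, for all $n\ge1$ and $R\ge0$,
\begin{equation}
\label{eq:curves}
D^U_{2n}(4R)\le 8ab\,D^L(\min\{R,I_n\}).
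\end{equation}
\end{theorem}

Inequality \eqref{eq:curves} reverses the chain \eqref{eq:order} at every rate. Up to constant factors in rate, distortion and sample size, both $D_n$ and $D_n^U$ are the curve $D^L$ cut off at $I_n$. Theorem~7 of \citet{hafez2021} shows that the three functions have the same limit as $n\to\infty$, provided that the distortion is a metric and the posterior concentrates. Our comparison loses constants, but it holds for each $n$ and needs neither assumption.

\subsection{Necessity of the Condition on the Loss}

Let $\mathcal{Y}$ be finite and let $\mathcal{P}$ be a convex set of distributions on $\mathcal{Y}$. A \emph{problem over $\mathcal{P}$} is one in which $P_Y^{xw}\in\mathcal{P}$ for all $x$ and $w$. Let $\ell\ge0$, and suppose that the Bayes envelope $H_\ell(P)=\min_{\alpha}\E_{Y\sim P}\,\ell(Y,\alpha)$ is bounded on $\mathcal{P}$. Suppose also that it is not affine there, since otherwise MER is always zero. For distinct $P,Q\in\mathcal{P}$, define
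\[
G_\ell(P,Q)=H_\ell\Big(\frac{P+Q}2\Big)-\frac{H_\ell(P)+H_\ell(Q)}2,\qquad
\rho(P,Q)=\frac{G_\ell(P,Q)}{G_{\log}(P,Q)}.
\]
Here $G_{\log}>0$ is the Jensen--Shannon divergence. The \emph{condition number} of the loss is
\[
\kappa=\frac{\sup\rho}{\inf\rho}\in[1,\infty].
\]

\begin{theorem}
\label{thm:necessity}
If $\kappa<\infty$, every problem over $\mathcal{P}$ is $(a,b)$-matched with $ab=\kappa$. Conversely, for every integer $L\ge1$ and every $0<C<\kappa/(16L)$, there are a problem over $\mathcal{P}$, with finitely many inputs and parameter values, and an $n$ such that
\[
\MER^{Ln}>C\,D^L(I_n).
\]
\end{theorem}

Thus the best constant $C$ for which $D^U_{2n}(I_{2n})\le CD^L(I_n)$ holds for all $n$ and all problems over $\mathcal{P}$ lies between $\kappa/32$ and $8\kappa$. If $\kappa=\infty$, no constant multiple of the sample size restores tightness. For example, take Bernoulli labels with means in $[\frac14,\frac34]$. Comparing second derivatives of the envelopes gives $\kappa=4/3$ for quadratic loss. Zero-one loss has $\kappa=\infty$, because its envelope is affine on each side of $\frac12$.

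\section{Applications}
\label{sec:applications}

To evaluate $D^L(I_n)$, \citet{hafez2021} use the expansion of $I_n$ by \citet{clarke1994}, which is the source of their smoothness assumptions. The next theorem does not require any knowledge of $I_n$.

\begin{theorem}
\label{thm:rate}
Consider an $(a,b)$-matched problem, an integer $n\ge1$ and a rate $R\ge0$ with $D^L(R)>0$. Then
\[
\MER^n\ge D^L\big(R+anD^L(R)\big).
\]
If $n\ge b\int_0^R dr/D^L(r)$, then also $\MER^{2n}\le 2ab\,D^L(R)$.
\end{theorem}

By Proposition~\ref{prop:examples}, bounds that use only $D^L$ cannot always match. They do match when $D^L$ is within a constant factor of a log-convex function.

\begin{corollary}
\label{cor:slope}
In an $(a,b)$-matched problem, suppose that $\varphi\le D^L\le K\varphi$, where $\varphi:[0,\infty)\to(0,\infty)$ is continuously differentiable, log-convex and decreasing to zero. Let $R_t\ge0$ minimize $R+t\varphi(R)$, and put $\delta(t)=\varphi(R_t)$. Then for all $n\ge1$,
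\[
\MER^n\ge e^{-1}\delta(aKn),\qquad \MER^{2n}\le 2abK\,\delta(n/b).
\]
Consequently $\MER^n=\Theta(\delta(n))$ for $n\ge2$, with constants depending only on $a$, $b$ and $K$.
\end{corollary}

In words, MER is of the order of the height of the curve where its slope is $-1/n$. Three examples follow, with $A,d,\alpha>0$ and $0<\gamma<1$. The number $d$ need not be an integer.
\[
\begin{array}{c|ccc}
\varphi(R)&Ae^{-2R/d}&\exp(-(1+R)^\gamma)&(1+R)^{-\alpha}\\[2pt]\hline
\text{order of }\MER^n&\min\{A,d/n\}&(\log n)^{1/\gamma-1}/n&n^{-\alpha/(\alpha+1)}
\end{array}
\]

\subsection{Parametric Regression}

For a random vector $U\in\R^p$ with finite variance and finite differential entropy, write $v(U)=\E\|U-\E U\|^2/p$ and $\nu(U)=e^{2\dent(U)/p}/(2\pi e)$.

\begin{corollary}
\label{cor:parametric}
Consider an $(a,b)$-matched problem with quadratic loss, in which $W$ is such a vector and, for some $\lambda,\Lambda>0$ and all $w,w'$,
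\[
\lambda\|w-w'\|^2\le\|f_w-f_{w'}\|^2\le\Lambda\|w-w'\|^2 .
\]
Put $K=\Lambda v(W)/(\lambda\nu(W))$. Then for all $n\ge1$,
\[
\MER^n\ge\frac pe\min\Big\{\lambda\nu(W),\frac1{2aKn}\Big\},\qquad
\MER^{2n}\le 2abKp\,\min\Big\{\lambda\nu(W),\frac b{2n}\Big\}.
\]
\end{corollary}

This is a two-sided, finite-sample counterpart of the $\Omega(p/n)$ bound of \citet{hafez2021}. It remains valid when $p\gg n$. The hypothesis class need not be convex, and the model need not be differentiable.

\subsection{Nonparametric Regression}

Infinite-dimensional priors are handled in the same way. The rate below is the familiar one for series priors. We include it to show that $D^L$ alone yields both bounds, for an arbitrary sequence of scales.

\begin{corollary}
\label{cor:series}
Let $(\chi_j)$ be orthonormal in $L^2(P_X)$, let $s_j>0$ satisfy $\sum_js_j\|\chi_j\|_\infty\le B/2$, and let $W_1,W_2,\dots$ be independent and uniform on $[-1,1]$. Let $Y=\sum_js_jW_j\chi_j(X)+\sigma\xi$. For quadratic loss and $n\ge2$,
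\[
\MER^n=\Theta\Big(\sum_j\min\{s_j^2,1/n\}\Big),
\]
with constants depending only on $B$ and $\sigma$.
\end{corollary}

\subsection{Singular Models and Neural Networks}

\citet[Section~6.4]{hafez2021} point out that neural networks violate their assumptions, because the parameterization is not injective and the Fisher matrix may be singular. With Gaussian noise, a local form of the argument behind Theorem~\ref{thm:rate} removes these obstacles. It also avoids the factor $e$ lost in Corollary~\ref{cor:parametric}.

\begin{theorem}
\label{thm:singular}
Let $Y=f_W(X)+\sigma\xi$ with quadratic loss. Suppose that $W$ has a density on an open subset of $\R^p$, on which $w\mapsto f_w\in L^2(P_X)$ is continuously differentiable. Let $r(w)$ be the rank of the derivative at $w$. Then
\[
\liminf_{n\to\infty}\ n\,\MER^n\ge\sigma^2\,\E[r(W)].
\]
\end{theorem}

The theorem applies to feedforward networks of any width and depth with continuously differentiable activations and bounded inputs. At full rank it gives $p\sigma^2/n$. This is the classical efficiency bound, and it is the value that Theorem~10 of \citet{hafez2021} gives in their three examples. The expected rank plays the role of the MMSE dimension of \citet{wu2011}.

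\subsection{Usability for Unmatched Problems}

Since the results for logarithmic loss hold in every model, a nonlinear comparison of $\cE$ and $\cJ$ can still be used. Consider noiseless binary classification with zero-one loss, and let $\pi=P(Y=1|X,V)$. Then $\cE(V)=\E\min\{\pi,1-\pi\}$ and $\cJ(V)=\E H_2(\pi)$. Concavity of $H_2$ gives $(2\log2)\,\cE(V)\le\cJ(V)\le H_2(\cE(V))$. Theorem~\ref{thm:lower} for logarithmic loss now yields
\[
\MER^{2n}\le\frac{m_{2n}}{2\log2}\le\frac{D^L_{\log}(I_n)}{\log 2}\le\frac{H_2(D^L(I_n))}{\log2}.
\]
So in realizable binary classification, the lower bound is tight up to one logarithmic factor and a doubling of the sample. This holds for every prior, with no assumption on the VC dimension.

\section{Conclusion and Future Work}
\label{sec:conclusion}

For losses matched to logarithmic loss, the two rate-distortion bounds of \citet{hafez2021} determine MER for every prior, up to a constant factor and a doubling of the sample. Over convex families of distributions on finitely many labels, no other nontrivial loss has this property.

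Several questions remain. The constant in Theorem~\ref{thm:lower} is optimal for logarithmic loss, but we do not know the best constants in Theorems~\ref{thm:upper} and~\ref{thm:main}. When $D^L$ is far from log-convex, we do not know the exact range of learning curves compatible with it. For unmatched losses, Theorem~\ref{thm:necessity} shows that a general characterization needs a quantity other than $D^L(I_n)$.

\appendix
\section*{Appendices}

\section{Proof of Lemma~\ref{lem:cover}}

Let $V$ be a description with $I(W;V)\le R$. Both $I(W;V)$ and $\cJ(V)$ depend only on the law of $(W,V)$, so we may take $V$ independent of all the samples given $W$. By the chain rule,
\[
I_N\le I(W;V,Z^N)=I(W;V)+\sum_{i=1}^N I(W;Z_i|V,Z^{i-1}).
\]
The $i$th summand equals $\cJ(V,Z^{i-1})$, which is at most $\cJ(V)$ by \eqref{eq:J}. Taking the infimum over $V$ proves the lemma. \qed

\section{Proof of Lemma~\ref{lem:draw}}

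The pairs $(W',Z^k)$ and $(W,Z^k)$ have the same law. Hence $I(Z^k;W')=I_k$, and $Z_1,\dots,Z_k$ are independent given $W'$. We also have the Markov chain $W'-Z^k-W-Z$. It gives
\[
I(W',Z^k;Z)=I(Z^k;Z)\le I_1,
\]
so all differences below are differences of finite numbers. By \eqref{eq:J} and the chain rule,
\begin{equation}
\label{eq:draw1}
\cJ(W')-m_k=I(Z^k;Z)-I(W';Z)=I(Z^k;Z|W').
\end{equation}

Let $Z^{-i}$ be $Z^k$ with $Z_i$ removed, and let $Z_{i+1}^k=(Z_{i+1},\dots,Z_k)$. Independence given $W'$ implies $I(Z_i;Z_{i+1}^k|W',Z^{i-1})=0$. Therefore
\begin{align}
I(Z^k;Z|W')&=\sum_{i=1}^kI(Z_i;Z|W',Z^{i-1})\nonumber\\
&\le\sum_{i=1}^kI(Z_i;Z,Z_{i+1}^k|W',Z^{i-1})
=\sum_{i=1}^kI(Z_i;Z|W',Z^{-i}).\label{eq:draw2}
\end{align}
For each $i$,
\begin{align}
I(Z_i;Z|W',Z^{-i})&=I(W',Z^k;Z)-I(W',Z^{-i};Z)\nonumber\\
&\le I(Z^k;Z)-I(Z^{-i};Z)=m_{k-1}-m_k.\label{eq:draw3}
\end{align}
The last step uses \eqref{eq:J} and exchangeability. Combining \eqref{eq:draw1}--\eqref{eq:draw3} proves the lemma. \qed

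\section{Proof of Lemma~\ref{lem:matched}}

Part (i) is the identity $\cE=\cJ$. For parts (ii) and (iii), let $\widetilde W$ be an independent copy of $W$ given $V$. Put $\Delta=f_W-f_{\widetilde W}$ and $\bar f=\E[f_W|V]$. Then
\[
\cE(V)=\E\|f_W-\bar f\|^2=\tfrac12\E\|\Delta\|^2.
\]
Recall that $\cJ(V)=\E\,\KL(P_Z^W\|P_Z^V)$. Replacing $P_Z^V$ by another distribution determined by $V$ can only increase this expectation.

\emph{Part (ii).} Replacing $P_Z^V$ by the law of $(X,\bar f(X)+\sigma\xi)$ gives $\cJ(V)\le\cE(V)/(2\sigma^2)$.

For the other direction, let $p_w$ and $\bar p$ be the densities of $P_Z^w$ and $P_Z^V$ with respect to the product of $P_X$ and Lebesgue measure. Relative entropy dominates squared Hellinger distance, and the conditional mean minimizes the mean squared error in a Hilbert space. Hence
\[
\cJ(V)\ge\E\int\big(\sqrt{p_W}-\sqrt{\bar p}\big)^2\ge\frac12\E\int\big(\sqrt{p_W}-\sqrt{p_{\widetilde W}}\big)^2=\E\Big[1-e^{-\Delta(X)^2/(8\sigma^2)}\Big].
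\]
Fix $\Delta\ne0$. By the inequality $1-e^{-x}\ge x/(1+x)$ and Cauchy--Schwarz,
\[
\E_X\Big[1-e^{-\Delta^2/(8\sigma^2)}\Big]\ge\E_X\frac{\Delta^2}{8\sigma^2+\Delta^2}\ge\frac{(\E_X\Delta^2)^2}{8\sigma^2\E_X\Delta^2+\E_X\Delta^4}\ge\frac{\|\Delta\|^2}{8\sigma^2+B^2}.
\]
Thus $\cJ(V)\ge2\cE(V)/(8\sigma^2+B^2)$.

\emph{Part (iii).} By convexity of relative entropy, $\cJ(V)\le\E\,\KL(P_Z^W\|P_Z^{\widetilde W})\le2c\,\cE(V)$. By Pinsker's inequality, the squared difference of the means of two laws on $[-B,B]$ is at most $2B^2$ times their relative entropy. Applying this to $P_Y^{XW}$ and $P_Y^{XV}$ gives $\cE(V)\le2B^2\cJ(V)$, as in \citet{xu2022}.

\emph{Part (iv).} Let $\pi\le\frac12$ be the conditional probability, given $(X,V)$, of the less likely noiseless label. Then $\cE(V)=(1-2\eta)\E\pi$ and $\cJ(V)=\E g(\pi)$, where
\[
g(x)=H_2\big(\eta+(1-2\eta)x\big)-H_2(\eta).
\]
Since $g$ is concave and $g(0)=0$, we have $2g(\frac12)x\le g(x)\le g'(0)x$ on $[0,\frac12]$. Finally, $g'(0)=(1-2\eta)\log\frac{1-\eta}\eta$, and $2g(\frac12)\ge(1-2\eta)^2$ by Pinsker's inequality. \qed

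\section{Proof of Proposition~\ref{prop:examples}}

In both problems $Y$ is a function of $(X,W)$, so $\cJ(V)=H(Y|X,V)$. In the erasure problem this equals $H(W|V)/k$. In the linear problem, let $A_1,\dots,A_k$ be a uniformly random ordered basis of $\mathbb{F}_q^k$, independent of $(W,V)$. Each $A_i$ has the law of $X$, and the basis together with the values $\langle A_i,W\rangle$ determines $W$. Hence
\[
H(W|V)\le\sum_{i=1}^kH(\langle A_i,W\rangle|A_i,V)=k\cJ(V).
\]
So in both problems $D^L(R)\ge(k\log q-R)_+/k$. Equality is attained by the description that reveals $W$ with probability $\min\{1,R/(k\log q)\}$ and reveals nothing otherwise.

In the erasure problem, $H(W|Z^n)=(1-1/k)^nk\log q$, which gives the stated MER. In the linear problem,
\[
\MER^n=P\big(X\notin\operatorname{span}(X_1,\dots,X_n)\big)\log q .
\]
For $n<k$, the span contains at most a fraction $1/q$ of the nonzero vectors, which gives the first estimate. A fixed nonzero vector is orthogonal to all of $X_1,\dots,X_n$ with probability at most $q^{-n}$. By the union bound, the span is a proper subspace with probability at most $q^{k-n}$, which gives the second. \qed

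\section{Proof of Theorem~\ref{thm:lower}}

Lemma~\ref{lem:cover} with $R=I_n$ gives
\begin{equation}
\label{eq:window}
\sum_{k=n}^{N-1}m_k=I_N-I_n\le ND^L_{\log}(I_n).
\end{equation}
The left side is at least $(N-n)m_{N-1}$, and the bound follows from \eqref{eq:transfer}.

For optimality, take the linear problem with $k=N$ and let $q\to\infty$. By Proposition~\ref{prop:examples}, we have $\MER^{N-1}/\log q\to1$ and $I_n/\log q\to n$. Hence $D^L(I_n)/\log q\to(N-n)/N$. \qed

\section{Proof of Theorem~\ref{thm:upper}}

Let $u=D^U_{N,\log}(I_N)$. For $1\le k\le N$, a draw $W'$ from $P_W^{Z^k}$ can be computed from $Z^N$, and it has $I(Z^N;W')=I_k\le I_N$. Lemma~\ref{lem:draw} therefore gives
\[
u\le k\,m_{k-1}-(k-1)m_k,\qquad 1\le k\le N.
\]
We claim that
\begin{equation}
\label{eq:linear}
m_k\ge\Big(1-\frac kN\Big)u,\qquad 0\le k\le N.
\end{equation}
This holds for $k=N$. If it holds for some $k\ge1$, then
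\[
m_{k-1}\ge\frac{u+(k-1)(1-k/N)u}{k}=\Big(1-\frac{k-1}N\Big)u .
\]
So \eqref{eq:linear} follows by downward induction. Take $k=n$, note that $m_n=I(W;Y|Z^n,X)$, and apply \eqref{eq:transfer}. \qed

\section{Proof of Theorem~\ref{thm:main}}

By \eqref{eq:transfer}, it suffices to treat logarithmic loss, with $a=b=1$. Summing \eqref{eq:linear} over $n\le k<N$ and using \eqref{eq:window} gives
\[
\frac{(N-n)(N-n+1)}{2N}\,D^U_N(I_N)\le\sum_{k=n}^{N-1}m_k\le ND^L(I_n).
\]
This proves \eqref{eq:main}.

For \eqref{eq:curves}, we may assume $R\le I_n$, because $D^U_{2n}$ is nonincreasing. Suppose first that $R\le I_1/2$. By \eqref{eq:J} and data processing, $D^L(R)\ge I_1-R\ge I_1/2$. A constant description then gives $D^U_{2n}(4R)\le I_1\le2D^L(R)$.

Suppose next that $R>I_1/2$. Let $k$ be the least positive integer with $I_k\ge R$, so that $k\le n$. If $k=1$, then $I_k<2R$ by assumption. If $k\ge2$, then $I_k\le2I_{k-1}<2R$ by subadditivity and minimality. In both cases $I_{2k}\le2I_k\le4R$. By monotonicity and \eqref{eq:main},
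\[
D^U_{2n}(4R)\le D^U_{2k}(I_{2k})\le8D^L(I_k)\le8D^L(R).
\]
This proves \eqref{eq:curves}. \qed

\section{Proof of Theorem~\ref{thm:necessity}}

In a problem over $\mathcal{P}$, the distribution $P_Y^{XV}$ is the conditional mean of $P_Y^{XW}$ given $(X,V)$, and
\begin{equation}
\label{eq:gaps}
\cE(V)=\E\big[H_\ell(P_Y^{XV})-H_\ell(P_Y^{XW})\big],\qquad
\cJ(V)=\E\big[H(P_Y^{XV})-H(P_Y^{XW})\big].
\end{equation}

\emph{Sufficiency.} Since $H_\ell$ is concave and not affine, $\sup\rho>0$. If $\kappa<\infty$, put $a=1/\inf\rho$ and $b=\sup\rho$. The functions $aH_\ell-H$ and $bH-H_\ell$ are bounded and midpoint concave on $\mathcal{P}$.

Such functions are concave. Indeed, restrict one to a segment and subtract the chord. This gives a bounded $F$ on $[0,1]$ with $F(0)=F(1)=0$. We have $2F(x)\ge F(2x)$ for $x\le\frac12$ and $2F(x)\ge F(2x-1)$ for $x\ge\frac12$. Hence $2\inf F\ge\inf F$, so $F\ge0$. Jensen's inequality and \eqref{eq:gaps} now give $a\cE(V)\ge\cJ(V)$ and $b\cJ(V)\ge\cE(V)$.

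\emph{Necessity.} We build a problem in which some inputs supply much information at little loss, while one input causes much loss. Choose pairs $(P_0,P_1)$ and $(Q_0,Q_1)$ in $\mathcal{P}$ whose ratios $\rho_P=\rho(P_0,P_1)$ and $\rho_Q=\rho(Q_0,Q_1)$ satisfy $\rho_P>16LC\rho_Q$. Let $j_P$ and $j_Q$ be their Jensen--Shannon divergences. Set
\[
s=\frac1{8Lnj_P},\qquad t=\frac1{nj_Q},
\]
with $n$ so large that $s+t\le1$. Let $W=(B_0,\dots,B_M)$ consist of independent fair bits. The input $0$ has probability $s$ and label distribution $P_{B_0}$. Each input $i\in\{1,\dots,M\}$ has probability $t/M$ and label distribution $Q_{B_i}$. One further input has the remaining probability and the fixed label distribution $P_0$.

Given $X^n$, the pairs formed by $B_i$ and the labels observed at input $i$ are independent. Each observed input $i\ge1$ contributes at least $j_Q$ to the mutual information. Therefore
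\[
I_n\ge j_QM\big(1-(1-t/M)^n\big).
\]
The right side tends to $ntj_Q=1$ as $M\to\infty$. Fix $M$ with $I_n\ge\log2$. The description $B_0$ is then feasible at rate $I_n$, and
\begin{equation}
\label{eq:nec1}
D^L(I_n)\le\cE(B_0)=t\,G_\ell(Q_0,Q_1)=\rho_Q/n.
\end{equation}

Now let $\pi=P(B_0=1|Z^{Ln})$. Only the labels at input $0$ carry information about $B_0$, and each carries at most $j_P$. So $I(B_0;Z^{Ln})\le Lnsj_P=\frac18$. By Pinsker's and Jensen's inequalities,
\[
\E|2\pi-1|\le\sqrt{2I(B_0;Z^{Ln})}\le\tfrac12.
\]
The function
\[
g(x)=H_\ell\big(xP_1+(1-x)P_0\big)-xH_\ell(P_1)-(1-x)H_\ell(P_0)
\]
is concave and vanishes at $0$ and $1$. Hence $g(x)\ge(1-|2x-1|)\,G_\ell(P_0,P_1)$. Every input makes a nonnegative contribution to $\cE(Z^{Ln})$ in \eqref{eq:gaps}, and the input $0$ contributes $s\,\E g(\pi)$. Thus
\[
\MER^{Ln}\ge\frac s2\,G_\ell(P_0,P_1)=\frac{\rho_P}{16Ln}>\frac{C\rho_Q}n .
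\]
Together with \eqref{eq:nec1}, this completes the proof. \qed

\section{Proof of Theorem~\ref{thm:rate}}

Lemma~\ref{lem:cover} and \eqref{eq:transfer} give $I_n\le R+anD^L(R)$. The lower bound follows from \eqref{eq:sandwich}.

For the upper bound, it suffices to show that $I_n\ge R$. Theorem~\ref{thm:lower} then gives $\MER^{2n}\le2abD^L(I_n)\le2abD^L(R)$. Suppose instead that $I_n<R$. The function $D^L$ is positive, finite and nonincreasing on $[0,R]$. So for $0\le k<n$,
\[
\int_{I_k}^{I_{k+1}}\frac{dr}{D^L(r)}\ge\frac{m_k}{D^L(I_k)}\ge\frac{m_k}{\MER^k}\ge\frac1b .
\]
Summing gives $\int_0^Rdr/D^L(r)>\int_0^{I_n}dr/D^L(r)\ge n/b$, contrary to the assumption on $n$. \qed

\begin{proof}[Proof of Corollary~\ref{cor:slope}]
Log-convexity means that $|\varphi'|/\varphi$ is nonincreasing. It follows that $|\varphi'|$ decreases strictly to zero. So $R_t$ is unique, continuous and nondecreasing in $t$. It satisfies $t|\varphi'(R_t)|\le1$, with equality if $R_t>0$.

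Take $t=aKn$. By Theorem~\ref{thm:rate} and the tangent inequality for $\log\varphi$,
\[
\MER^n\ge\varphi\big(R_t+t\varphi(R_t)\big)\ge\varphi(R_t)\,e^{t\varphi'(R_t)}\ge e^{-1}\delta(t).
\]
Next take $t=n/b$. If $R_t>0$, then
\[
\int_0^{R_t}\frac{dr}{D^L(r)}\le\int_0^{R_t}\frac{dr}{\varphi(r)}\le\frac{\varphi(R_t)}{|\varphi'(R_t)|}\int_0^{R_t}\frac{|\varphi'(r)|}{\varphi(r)^2}\,dr\le\frac1{|\varphi'(R_t)|}=\frac nb .
\]
If $R_t=0$, the integral vanishes. In both cases Theorem~\ref{thm:rate} gives the upper bound.

Finally, $\delta(t)$ is nonincreasing. The product $t\delta(t)$ equals $t\varphi(0)$ when $R_t=0$ and $\varphi(R_t)/|\varphi'(R_t)|$ otherwise, so it is nondecreasing. Changing $t$ by a constant factor therefore changes $\delta(t)$ by at most that factor. The last assertion follows from this and the monotonicity of MER.
\end{proof}

The remaining proofs use two classical facts. The first consists of the Shannon lower bound and the Gaussian upper bound \citep[Chapter~10]{cover2006}. For $U\in\R^p$, the least mean squared error $D_U(R)$ attainable at rate $R$ satisfies
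\begin{equation}
\label{eq:shannon}
p\,\nu(U)e^{-2R/p}\le D_U(R)\le p\,v(U)e^{-2R/p}.
\end{equation}
The second is the Kirszbraun--Valentine theorem \citep{valentine1945}. A Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same Lipschitz constant.

\begin{proof}[Proof of Corollary~\ref{cor:parametric}]
Extend $f_w\mapsto w$ to a $\lambda^{-1/2}$-Lipschitz map on $L^2(P_X)$. It turns a hypothesis $h$ into an estimate $\hat w$ with $\lambda\|w-\hat w\|^2\le\|f_w-h\|^2$ for all $w$. Hence $D^L\ge\lambda D_W$. Extending $w\mapsto f_w$ to $\R^p$ gives $D^L\le\Lambda D_W$ in the same way. By \eqref{eq:shannon}, Corollary~\ref{cor:slope} applies with $\varphi(R)=p\lambda\nu(W)e^{-2R/p}$, for which $\delta(t)=p\min\{\lambda\nu(W),1/(2t)\}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:series}]
The problem is matched by Lemma~\ref{lem:matched}(ii). Each $W_j$ has $v(W_j)=1/3$ and $\nu(W_j)=c:=2/(\pi e)$. Define
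\[
\Gamma(R)=\min\Big\{\sum_js_j^2e^{-2R_j}:\ R_j\ge0,\ \sum_jR_j\le R\Big\}.
\]
Independence gives $\sum_jI(W_j;V)\le I(W;V)$. With Bessel's inequality and \eqref{eq:shannon}, this gives $D^L\ge c\Gamma$. Describing the coordinates separately gives $D^L\le\Gamma/3$.

By reverse water-filling, $\Gamma(R)=\sum_j\min\{s_j^2,\tau\}$ and $\Gamma'(R)=-2\tau$, where $\tau\le\max_js_j^2$ solves $R=\frac12\sum_j(\log(s_j^2/\tau))_+$. The ratio
\[
|\Gamma'|/\Gamma=2\Big/\sum_j\min\{s_j^2/\tau,1\}
\]
is nonincreasing in $R$, so $\Gamma$ is log-convex. Corollary~\ref{cor:slope} applies with $\varphi=c\Gamma$, $K=\pi e/6$ and $\delta(t)=\sum_j\min\{cs_j^2,1/(2t)\}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:singular}}

Fix $\epsilon\in(0,1)$ and put $c_\epsilon=(1-\epsilon)^2e^{-\epsilon}/(\epsilon+(1+\epsilon)^2)$.

\emph{Step 1: a nearly linear model.} Let the parameter $U$ have a bounded density on a bounded subset of $\R^r$, where $r\ge1$. Let the regression function be $g_u=\Phi u+\omega_u$, where $\Phi:\R^r\to L^2(P_X)$ is a linear isometry and $u\mapsto\omega_u$ is $\epsilon$-Lipschitz. We show that in this model
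\begin{equation}
\label{eq:local}
\liminf_{n\to\infty}\ n\,\MER^n\ge c_\epsilon r\sigma^2 .
\end{equation}
Extend $\omega$ to an $\epsilon$-Lipschitz map on $\R^r$, which also extends $g$. Since $\|g_u-g_{u'}\|\ge(1-\epsilon)\|u-u'\|$, the argument for Corollary~\ref{cor:parametric} gives
\begin{equation}
\label{eq:localD}
D^L(R)\ge(1-\epsilon)^2\,\frac r{2\pi e}\,e^{2(\dent(U)-R)/r}.
\end{equation}

Let $t=\sigma^2/(\epsilon n)$ and $V=U+\sqrt t\,\zeta$, where $\zeta$ is an independent standard normal vector. As $n\to\infty$, $V$ converges to $U$ in law and in second moment. Relative entropy with respect to the standard normal law is weakly lower semicontinuous, so $\limsup\dent(V)\le\dent(U)$. Hence
\begin{equation}
\label{eq:localV}
I(U;V)\le\dent(U)-\frac r2\log(2\pi et)+o(1).
\end{equation}

Given $(V,X^n)$, observing the labels is equivalent to observing $S+\sigma\xi^n$, where $S_i=g_U(X_i)-g_V(X_i)$. Let $\Pi$ be the orthogonal projection of $\R^n$ onto the subspace $\{((\Phi u)(X_i))_{i\le n}:u\in\R^r\}$. It depends only on $X^n$ and has rank at most $r$. The complementary projection removes the linear part of $S$, so
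\[
\E\|\Pi S\|^2\le(1+\epsilon)^2nrt,\qquad\E\|S-\Pi S\|^2\le\epsilon^2nrt .
\]
The two projections of $S+\sigma\xi^n$ are independent given $(U,V,X^n)$. Thus $I(U;Z^n|V)$ is at most the sum of the conditional informations that they carry about $U$.

A Gaussian channel of dimension at most $k$, with noise variance $\sigma^2$ and expected input energy $E$, carries at most $\frac k2\log(1+E/(k\sigma^2))\le E/(2\sigma^2)$ nats \citep[Chapter~9]{cover2006}. Use the first bound for $\Pi$ and the second for its complement, and average over $(V,X^n)$ by Jensen's inequality. This gives
\begin{equation}
\label{eq:localZ}
I(U;Z^n|V)\le\frac r2\log\Big(1+\frac{(1+\epsilon)^2}\epsilon\Big)+\frac{r\epsilon}2 .
\end{equation}
We have $I_n\le I(U;V)+I(U;Z^n|V)$. Substituting \eqref{eq:localV} and \eqref{eq:localZ} into \eqref{eq:localD} gives
\[
\MER^n\ge D^L(I_n)\ge(1-o(1))\,\frac{(1-\epsilon)^2e^{-\epsilon}\,rt}{1+(1+\epsilon)^2/\epsilon}=(1-o(1))\,\frac{c_\epsilon r\sigma^2}n ,
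\]
which is \eqref{eq:local}.

\emph{Step 2: decomposing the prior.} Let $w_0$ have rank $r\ge1$. Choose $r$ coordinates whose partial derivatives at $w_0$ are linearly independent, and write $w=(u,z)$, where $u$ collects these coordinates. After an invertible linear change of $u$, the derivative $\Phi=\partial_uf_{w_0}$ is an isometry. By continuity, $\|\partial_uf_w-\Phi\|\le\epsilon$ on a bounded, open, convex neighborhood of $w_0$. On each slice of this neighborhood with $z$ fixed, the map $u\mapsto f_{(u,z)}-\Phi u$ is $\epsilon$-Lipschitz.

For each $r\ge1$, countably many such neighborhoods of points of rank $r$ cover the Borel set $\{w:r(w)=r\}$. Intersect them with this set, make them disjoint, and split them according to the integer part of the prior density. We obtain a countable partition of $\{w:r(w)\ge1\}$. Each cell has constant rank and bounded prior density, and it lies in one of the neighborhoods.

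Tell the learner which cell, if any, contains $W$, together with the coordinates $z$ associated with that cell. This can only decrease the excess risk. For almost every revealed cell and value of $z$, the conditional law of $u$ has a bounded density on a bounded set, so Step~1 applies. By Fatou's lemma,
\[
\liminf_{n\to\infty}\ n\,\MER^n\ge c_\epsilon\,\sigma^2\,\E[r(W)].
\]
Since $c_\epsilon\to1$ as $\epsilon\to0$, the theorem follows. \qed

\end{document}
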